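\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\HH}{\mathbf H}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Unmixing Hereditary ATE Mixtures\\ with Coordinate Conditional Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gay, He, Kocurek, and O'Donnell showed that a mixture of $k$ distributions on $\Sigma^n$ satisfying \emph{approximate tensorization of entropy} (ATE) can be identity-tested efficiently with coordinate conditional samples. Their tester must be given the components. We study mixtures for which no description is available. We assume the mixture is \emph{hereditary}: after any prefix of the coordinates is fixed, it is still a mixture of at most $k$ distributions satisfying ATE, or just its variance form. Nothing is assumed about mixing weights, separation, or balancedness. We prove the following.
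\begin{enumerate}
\item Such a mixture, if fully supported, can be \emph{unmixed} in polynomial time from coordinate conditional samples alone. We compute consistent labels that are almost constant on typical components, and the probability of a typical point within its label class.
\item Closeness in total variation to an arbitrary unknown distribution can then be tested with $O(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$ full samples, which is optimal, and polynomially many coordinate conditional samples. We also estimate the entropy of such a mixture, and the distance between two of them, with nearly optimal dependence of the number of full samples on $k$.
\item Heredity cannot be dropped. Without it, closeness-testing takes $2^{\Omega(n)}$ queries for mixtures of three distributions with polynomial ATE constants, although identity-testing them takes polynomially many.
\end{enumerate}
\end{abstract}

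\section{Introduction}

\subsection{Approximate Tensorization and Coordinate Conditional Samples}

Let $\Sigma$ be an alphabet of size $q\ge2$. A \emph{line} in $\Sigma^n$ is a set of $q$ points that agree outside one coordinate. Approximate tensorization says that the variation of a function is controlled by its variation along lines.

\begin{definition}
Let $c\geq 1$. A distribution $\nu$ on $\Sigma^n$ satisfies \emph{$c$-ATE} if, for all $f\ge0$,
\[
\Ent_\nu[f]\le c\sum_{\text{lines }\ell}\nu(\ell)\,\Ent_{\nu|_\ell}[f],
\qquad\text{where }\Ent[f]=\E[f\log f]-\E[f]\log\E[f].
\]
It satisfies \emph{$c$-ATV} if the same inequality holds for all real $f$ with $\Var$ in place of $\Ent$.
\end{definition}

ATE implies ATV with the same constant \cite[Proposition 1.1]{CMT15}. Our algorithms need only ATV.

We use the access model of Blanca, Chen, \v Stefankovi\v c, and Vigoda \cite{BCSV23}. The \emph{General Oracle} of a distribution returns a full sample. Its \emph{Coordinate Oracle} takes a line and returns a sample conditioned on that line. On a line of probability zero, we let it return a uniform point of the line.

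\paragraph{Known mixtures.}
Blanca et al.\ showed that identity to a known ATE distribution can be tested with a nearly linear number of queries. Gay, He, Kocurek, and O'Donnell \cite{GHKO25} extended this to known mixtures $\mu=\sum_{a=1}^k\rho_a\mu_a$ of ATE distributions. They split the discrepancy from $\mu$ into a part within components and a part between components. To test the second part, they replace each sample $x$ by an index drawn from the posterior $\rho_a\mu_a(x)/\mu(x)$. What remains is a classical problem on $k$ points.

\paragraph{Unknown mixtures.}
That reduction is computed from a description of the mixture. No description exists when we compare two black-box systems, or ask for the entropy of one. The Coordinate Oracle may then carry no information about the weights, and a full sample does not reveal which component produced it. We ask whether the reduction to $k$ points can be carried out anyway.

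\subsection{Hereditary Mixtures and Our Results}

A \emph{prefix subcube} is obtained by fixing the first $t$ coordinates, for some $0\le t\le n$.

\begin{definition}
A distribution $\mu$ on $\Sigma^n$ is a \emph{hereditary $(k,c)$-mixture} if, for every prefix subcube $C$ with $\mu(C)>0$, the distribution $\mu|_C$ is a mixture of at most $k$ distributions satisfying $c$-ATV. The decompositions for different $C$ need not be related.
\end{definition}

Any mixture whose components keep ATV under pinning is hereditary. This includes mixtures of product distributions, and mixtures of Ising models satisfying the spectral condition of \cite{EKZ22}. If $\mu$ is a hereditary $(k,c)$-mixture and $\frac12\le\pi/\mu\le2$, then reweighting the components shows that $\pi$ is a hereditary $(k,4c)$-mixture. In particular the class is far too large to learn, even for $k=1$.

Our main result is a substitute for the posterior. For a function $h$ on $\Sigma^n$, write $\mu_h$ for the law of $h(x)$ when $x\sim\mu$. Write $\mu(x\mid h)=\mu(x)/\mu_h(h(x))$ for the probability of $x$ within its class.

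\begin{theorem}[Unmixing; see Theorem \ref{thm:unmix}]\label{thm:informal}
Let $\mu=\sum_a\rho_a\mu_a$ be a fully supported hereditary $(k,c)$-mixture, and let $\delta\in(0,1)$. There is a random labelling $h$ of $\Sigma^n$, with one designated label per component, such that a sample of $\mu$ receives the label of its component with probability at least $1-\delta$.

Given any $m$ points and only the Coordinate Oracle, an algorithm running in time $\poly(n,q,k,c,m,1/\delta)$ does the following with probability at least $1-\delta$. It computes all $m$ labels. It also computes $\mu(x\mid h)$ within a factor $1\pm\delta$ for each input $x$ outside an exceptional set of expected $\mu$-mass at most $\delta$.
\end{theorem}

Overlapping components may share a label. The theorem factors $\mu(x)$ as $\mu_h(h(x))\cdot\mu(x\mid h)$. The second factor is computable, and the first is essentially a distribution on $k$ points. Full samples are needed only for averaging and for the first factor, so classical sample complexities carry over.

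Below, $n,q,k,c$ are known, $k\ge 2$, and $\eps\in(0,1)$. An algorithm is \emph{efficient} if its running time and number of Coordinate Oracle calls are $\poly(n,q,k,c,1/\eps)$. Algorithms have both oracles for each unknown distribution and succeed with probability at least $2/3$.

\begin{theorem}\label{thm:close}
Let $\mu$ be an unknown hereditary $(k,c)$-mixture, and let $\pi$ be an arbitrary unknown distribution. An efficient algorithm distinguishes $\pi=\mu$ from $\TV(\pi,\mu)\ge\eps$ using
\[
O\left(\frac{k^{2/3}}{\eps^{4/3}}+\frac{\sqrt k}{\eps^2}\right)
\]
General Oracle calls. For $n\ge1+\log_2k$ and $\eps$ below an absolute constant, this is optimal even with unlimited Coordinate Oracle calls.
\end{theorem}

\begin{theorem}\label{thm:est}
Let $\mu$ and $\pi$ be unknown hereditary $(k,c)$-mixtures. Efficient algorithms estimate, to additive error $\eps$,
\begin{enumerate}
\item the Shannon entropy $\HH(\mu)$, using $O\big(\frac{k}{\eps\log k}+\frac{(n\log q)^2}{\eps^2}\big)$ General Oracle calls;
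\item the distance $\TV(\pi,\mu)$, using $O(k/\eps^2)$ General Oracle calls.
\end{enumerate}
For $n\ge1+\log_2k$ and a small constant $\eps$, both tasks require $\Omega(k/\log k)$ General Oracle calls.
\end{theorem}

For large $k$, the closeness-tester and the entropy estimator succeed without seeing most components. Our last theorem shows that heredity cannot be omitted. It also separates identity-testing from closeness-testing exponentially in this access model.

\begin{theorem}\label{thm:lower}
For even $n$, consider distributions on $\{0,1\}^n$ that are mixtures of three $O(n^3)$-ATE distributions, with all mixing weights and point probabilities at least $2^{-3n}$. For two unknown distributions of this kind, distinguishing $\pi=\mu$ from $\TV(\pi,\mu)\ge1/5$ requires $2^{\Omega(n)}$ oracle calls.
\end{theorem}

The identity-tester of \cite{GHKO25} depends only polylogarithmically on the inverses of the smallest weight and the smallest conditional probability. It therefore makes $\poly(n)$ calls on these distributions.

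\begin{remark}
Our bounds on Coordinate Oracle calls are large polynomials, and we test in total variation rather than KL-divergence. Thus our results do not subsume the nearly linear bounds of \cite{BCSV23,GHKO25} for known distributions.

Also, if all conditional probabilities are at least $1/\poly(n)$, then probability ratios can be estimated along paths, and closeness-testing becomes much easier. Theorem \ref{thm:close} is aimed at hard constraints and very small conditional probabilities. Ratios along paths do not give normalized probabilities, so they do not settle entropy estimation even in the balanced case.
\end{remark}

\subsection{Related Work in Sampling}

Data-based initialization \cite{KLV24,HMRW24,GHKO25} samples from a mixture by running Glauber dynamics from a random data point. It never decides whether two points belong to the same component, and it computes no probabilities.

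Our basic Markov chain is simulated tempering \cite{MP92} along one branch of the self-reduction tree of Sinclair and Jerrum \cite{SJ89}. It is analyzed by a mixture decomposition, as in \cite{GLR18}. The closest precedent is the sampler of Lee and Santana-Gijzen \cite{LS25}, which tempers toward given warm starts and learns the level weights inductively. That sampler evaluates the unnormalized density, and it assumes that each component keeps a substantial share of the mass under tilting. We have no density oracle, and our goal is a consistent partition.

We use two more standard ideas. One is Bennett's comparison of forward and backward acceptance probabilities \cite{Ben76}. The other is correlated sampling \cite{Bro97,KT02}. The main new step is Lemma \ref{lem:propose}, which makes correlated sampling efficient here even though the probabilities involved are unknown and exponentially small.

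\subsection{Related Work in Testing}

On $k$ points, closeness-testing was settled in \cite{CDVV14}, and entropy estimation in \cite{VV11,WY16}. With stronger conditional oracles, efficient closeness-testers exist for all distributions; see \cite{CRS15} for pairs and arbitrary sets, and \cite{BC18} for subcubes. Acharya, Canonne, and Kamath \cite{ACK15} separated identity from closeness under arbitrary conditioning.

An oracle for probabilities suffices to estimate entropy and distances \cite{CR14}. For parametric families, an approximate oracle can be obtained by learning \cite{BGMV20}. Feng, Fu, Yang, and Zhang \cite{FFYZ26} study the distance between explicitly given mixtures of product distributions. Neither learning nor an explicit description is available in our setting.

Theorem \ref{thm:informal} resembles the clustering oracles of sublinear graph algorithms \cite{GKLMS21}. Their running time is at least about the square root of the number of vertices, which here is exponential in $n$. Theorem \ref{thm:lower} adapts the square-root lower bound of Goldreich and Ron \cite{GR02}.

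\section{Local Variance and the Chain Rule}

\subsection{Local Variance}

Logarithms are natural unless marked otherwise. For a nonnegative measure $\nu$ on $\Sigma^n$, define
\[
\cL_\nu[f]=\sum_{\text{lines }\ell}\ \min_{z\in\mathbb R}\ \sum_{y\in\ell}\nu(y)(f(y)-z)^2 .
\]
Then $c$-ATV reads $\Var_\nu[f]\le c\,\cL_\nu[f]$. Each term is a minimum of nonnegative linear functions of $\nu$, which gives the following.

\begin{fact}\label{fact:super}
If $\nu\ge\sum_aw_a\nu_a$ pointwise, with $w_a\ge0$, then $\cL_\nu[f]\ge\sum_aw_a\cL_{\nu_a}[f]$.
\end{fact}

Let $P_\nu$ be the Glauber dynamics for $\nu$, which resamples a uniformly random coordinate. Let $\bar P_\nu=\frac1T\sum_{t=0}^{T-1}P_\nu^t$. Both are reversible for $\nu$. Throughout, an omitted subscript means $\nu=\mu$.

The next lemma says that the dynamics soon forgets where in its component it started. It is proved in Appendix \ref{app}.

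\begin{lemma}\label{lem:forget}
Let $\mu=\sum_a\rho_a\mu_a$, where each $\mu_a$ satisfies $c$-ATV. Draw $a\sim\rho$, and then independent $x,x'\sim\mu_a$. Then
\[
\E\|\bar P(x,\cdot)-\bar P(x',\cdot)\|_1\le\sqrt{8cn^2(\log q)/T}.
\]
\end{lemma}

\subsection{The Chain Rule}

\begin{fact}\label{fact:chain}
For fully supported $\mu,\pi$ and any function $h$,
\[
\HH(\mu)=\HH(\mu_h)+\E_{x\sim\mu}\log\frac1{\mu(x\mid h)},\qquad
\TV(\pi,\mu)\le\TV(\pi_h,\mu_h)+\E_{x\sim\pi}\Big(1-\frac{\mu(x\mid h)}{\pi(x\mid h)}\Big)_+ .
\]
\end{fact}
\begin{proof}
The identity is the chain rule for Shannon entropy. For the inequality, the two terms are the distances from $\mu$ and from $\pi$ to the distribution $x\mapsto\pi_h(h(x))\,\mu(x\mid h)$.
\end{proof}

\section{Unmixing with Coordinate Conditional Sampling}

All distributions in this section are fully supported. We prove the following precise form of Theorem \ref{thm:informal}.

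\begin{theorem}\label{thm:unmix}
Let $\mu=\sum_{a=1}^k\rho_a\mu_a$ be a fully supported hereditary $(k,c)$-mixture, with each $\mu_a$ satisfying $c$-ATV. Let $\delta\in(0,1)$. There are a random function $h$ on $\Sigma^n$, a random set $S\subseteq\Sigma^n$, and labels $b_1,\dots,b_k$ depending on $h$, such that
\begin{equation}\label{eq:few}
\E\sum_a\rho_a\,\mu_a\{x:\ x\notin S\text{ or }h(x)\ne b_a\}\le\delta .
\end{equation}
On any list $x_1,\dots,x_m$, Algorithm \ref{alg:unmix} runs in time $\poly(n,q,k,c,m,1/\delta)$ and calls only Coordinate Oracles. Its run can be coupled with $(h,S)$ so that, with probability at least $1-\delta$, the following hold for every $j$.
\begin{enumerate}
\item It outputs $h(x_j)$.
\item It outputs $e_j$, which is either $\bot$ or lies in $(1\pm\delta)\mu(x_j\mid h)$. If $x_j\in S$, then $e_j\ne\bot$.
\item If also given the Coordinate Oracle of a fully supported $\pi$, it outputs $e'_j$, which is either $\bot$ or at least $(1-\delta)\pi(x_j\mid h)$. If $\pi=\mu$, then $e'_j$ satisfies item 2.
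\end{enumerate}
\end{theorem}

The law of $(h,S)$ does not depend on the list. So for a random list, $(h,S)$ can be taken independent of the list.

\paragraph{Proof Overview.}
By Lemma \ref{lem:forget}, points of one component have nearly the same distribution after a long run of Glauber dynamics. If we could draw from these distributions by correlated sampling, such points would get the same outcome, and that outcome could be their label. Correlated sampling, however, requires comparing the probabilities of one outcome under different starting points.

We therefore follow the dynamics by a further random step, whose outcome $\alpha$ we call an anchor. The step is designed so that $x$ produces $\alpha$ with probability exactly $\Lambda(\alpha)F(x,\alpha)$. The tiny factor $\Lambda(\alpha)$ does not depend on $x$, and $F(x,\alpha)$ is the bias of a coin that we can flip. Only $F$ is needed for correlated sampling.

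Finally, an anchor may label $x$ only if $F(x,\alpha)$ is noticeably large. This lets us measure a whole label class by importance sampling from its anchor.

\paragraph{Parameters.}
We set, in this order,
\begin{gather*}
\gamma=\frac\delta{100},\qquad R=\Big\lceil\frac{nqk^2}\gamma\Big\rceil,\qquad B=\Big\lceil\frac{3456\,cn^3R^4}{\gamma^2}\Big\rceil,\qquad\theta_0=\frac1{512R^2B^4},\\
N=\Big\lceil\frac2{\gamma\theta_0}\Big\rceil,\qquad T=\Big\lceil\frac{8cn^2N^2\log q}{\gamma^2}\Big\rceil,\qquad\kappa=\frac{\theta_0}{16RB}.
\end{gather*}
As usual, we ignore the finite precision of random real numbers.

\subsection{Anchors}

An \emph{anchor} $\alpha$ consists of a point $x_\alpha$ and weights $0<\lambda_0\le\dots\le\lambda_n=1$. We write $\lambda_0(\alpha)$ for its first weight. Let $C_t$ be the set of points that agree with $x_\alpha$ on the first $t$ coordinates.

For a distribution $\nu$, the \emph{ladder} of $\alpha$ is a Markov chain on pairs $(t,y)$ with $y\in C_t$. Its \emph{tip} is $o=(n,x_\alpha)$. A step attempts one of three moves, each with probability $1/3$:
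\begin{itemize}
\item choose $i\in[n]$ uniformly and, if $i>t$, resample $y_i$ with the Coordinate Oracle of $\nu$;
\item if $t<n$ and $y\in C_{t+1}$, move to $(t+1,y)$;
\item if $t>0$, move to $(t-1,y)$ with probability $\lambda_{t-1}/\lambda_t$.
\end{itemize}
This chain is reversible for the measure $\Pi(t,y)=\lambda_t\nu(y)/\nu(x_\alpha)$, and $\Pi(o)=1$.

Run the ladder for a uniformly random number of steps in $\{1,\dots,B\}$. Let $D_\nu(\alpha,z)$ be the probability of ending at $(0,z)$ when started at $o$. Let $U_\nu(z,\alpha)$ be the probability of ending at $o$ when started at $(0,z)$. Reversibility gives
\begin{equation}\label{eq:rev}
D_\nu(\alpha,z)=\frac{\nu(z)\,U_\nu(z,\alpha)}{s_\nu(\alpha)},\qquad\text{where }s_\nu(\alpha)=\frac{\nu(x_\alpha)}{\lambda_0(\alpha)} .
\end{equation}
This holds for every $\nu$ and all weights. We can flip a coin of bias $U_\nu(z,\alpha)$. We can also draw from the subprobability distribution $D_\nu(\alpha,\cdot)$, with the missing mass counted as failure.

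Call $\alpha$ \emph{good for $a$} if
\[
\rho_a\ge1/R,\qquad s(\alpha)\le2,\qquad\mu_a\{z:U(z,\alpha)\ge1/(2B)\}\ge1-\gamma .
\]
The next lemma is the only place where heredity is used. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:anchor}
There is a polynomial-time randomized procedure $\mathrm{Anchor}(x)$ that uses the Coordinate Oracle of $\mu$ and returns one of finitely many anchors $\alpha$ with $x_\alpha=x$. It has the following properties.
\begin{enumerate}
\item For every $x$, we have $\Pr[s(\alpha)>2]\le\gamma/N$.
\item If $a\sim\rho$ and $x\sim\mu_a$, then $\alpha$ is good for $a$ with probability at least $1-2\gamma$.
\end{enumerate}
\end{lemma}

\subsection{The Labelling}

Let $\hat\mu$ be the law of $\mathrm{Anchor}(x)$ for $x\sim\mu$, and put $\Lambda(\alpha)=\hat\mu(\alpha)/s(\alpha)$. Define
\[
X(\beta,\alpha)=\sum_zD(\beta,z)\,U(z,\alpha),\qquad G(\beta,\alpha)=U(x_\beta,\alpha)\,U(x_\alpha,\beta)\,X(\beta,\alpha),
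\]
\[
F(x,\alpha)=\E\,G(\beta,\alpha),\qquad\text{where }z\sim\bar P(x,\cdot)\text{ and }\beta=\mathrm{Anchor}(z).
\]
Each of $X$, $G$ and $F$ is the bias of a coin that we can flip in polynomial time. By \eqref{eq:rev},
\begin{equation}\label{eq:X}
s(\beta)X(\beta,\alpha)=\sum_z\mu(z)U(z,\beta)U(z,\alpha)=s(\alpha)X(\alpha,\beta).
\end{equation}

\begin{lemma}\label{lem:propose}
There is a polynomial-time procedure $\mathrm{Propose}(x)$ that returns each anchor $\alpha$ with probability exactly $\Lambda(\alpha)F(x,\alpha)$, and otherwise fails. Moreover,
\[
\sum_\alpha\Lambda(\alpha)\,|F(x,\alpha)-F(x',\alpha)|\le\|\bar P(x,\cdot)-\bar P(x',\cdot)\|_1 .
\]
\end{lemma}
\begin{proof}
Draw $z\sim\bar P(x,\cdot)$, then $\beta=\mathrm{Anchor}(z)$, then $y\sim D(\beta,\cdot)$, and then $\alpha=\mathrm{Anchor}(y)$. Flip independent coins of biases $U(z,\alpha)$ and $X(\alpha,\beta)$. Return $\alpha$ if both land heads.

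Given $\beta$, equation \eqref{eq:rev} shows that $\alpha$ is returned with probability
\[
\hat\mu(\alpha)\,\frac{U(x_\alpha,\beta)}{s(\beta)}\,U(x_\beta,\alpha)\,X(\alpha,\beta).
\]
By \eqref{eq:X} we have $X(\alpha,\beta)/s(\beta)=X(\beta,\alpha)/s(\alpha)$, so this probability equals $\Lambda(\alpha)G(\beta,\alpha)$. Averaging over $\beta$ proves the first claim.

The procedure applies $\bar P$ and then a substochastic kernel that does not depend on $x$. Such a kernel cannot increase $\ell_1$ distance, which proves the second claim.
\end{proof}

Let $\Xi$ be a Poisson process of triples $(\alpha,\theta,u)$, with $\theta\in[\theta_0,1]$ and $u\in[0,1]$, of intensity $N\Lambda(\alpha)\,d\theta\,du$. A triple \emph{covers} $x$ if $\theta\le F(x,\alpha)$. Define $h(x)$ to be the least $u$ among the triples covering $x$, and call the corresponding $\alpha$ the \emph{winning anchor} of $x$. If no triple covers $x$, put $h(x)=\bot$.

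\begin{lemma}\label{lem:agree}
Draw $a\sim\rho$ and independent $x,x'\sim\mu_a$, independently of $\Xi$. Then
\[
\Pr[h(x)=h(x')\ne\bot]\ge1-26\gamma .
\]
\end{lemma}
\begin{proof}
If $h(x)\ne h(x')$, then some triple covers exactly one of the two points. By Lemmas \ref{lem:propose} and \ref{lem:forget}, the expected number of such triples is at most $N\sqrt{8cn^2(\log q)/T}\le\gamma$. It remains to show that $\Pr[h(x)=\bot]\le25\gamma$.

Draw $a\sim\rho$, and obtain $\alpha,\beta$ by applying $\mathrm{Anchor}$ to two independent samples of $\mu_a$. By Lemma \ref{lem:anchor}, with probability at least $1-6\gamma$ both are good for $a$ and both $U(x_\alpha,\beta)$ and $U(x_\beta,\alpha)$ are at least $1/(2B)$. On this event, \eqref{eq:X} gives
\[
X(\beta,\alpha)\ge\frac12\cdot\frac{1-2\gamma}{4RB^2}\ge\frac1{16RB^2},\qquad\text{so}\qquad G(\beta,\alpha)\ge\frac1{64RB^4}=8R\theta_0 .
\]
By Markov's inequality, with probability at least $1-12\gamma$ over $(a,\beta)$, the event has conditional probability at least $1/2$. In that case $\rho_a\ge1/R$, and hence
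\begin{equation}\label{eq:linked}
\sum_{\alpha:\,s(\alpha)\le2}\hat\mu(\alpha)G(\beta,\alpha)\ge4\theta_0 .
\end{equation}
So \eqref{eq:linked} fails with probability at most $12\gamma$ for $\beta\sim\hat\mu$.

If $x\sim\mu$, then the anchor $\beta$ in the definition of $F(x,\cdot)$ has law $\hat\mu$, because $\mu$ is stationary for $\bar P$. Thus, outside a set of points $x$ of $\mu$-mass $24\gamma$, inequality \eqref{eq:linked} holds with conditional probability at least $1/2$. For these $x$, the expected number of covering triples is
\[
N\sum_\alpha\Lambda(\alpha)(F(x,\alpha)-\theta_0)_+\ge\frac N2\sum_{\alpha:\,s(\alpha)\le2}\hat\mu(\alpha)(F(x,\alpha)-\theta_0)\ge\frac{N\theta_0}2\ge\frac1\gamma .
\]
Such a point is uncovered with probability at most $e^{-1/\gamma}\le\gamma$.
\end{proof}

\subsection{Probabilities Within a Class}

For every $x$, draw $\beta_x=\mathrm{Anchor}(x)$, independently of each other and of $\Xi$. Fix $x$ with $h(x)\ne\bot$. Let $\alpha$ be its winning anchor, let $K=h^{-1}(h(x))$ be its class, and write $\beta=\beta_x$.

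For any $\nu$, put $\bar U_\nu(z,\alpha)=\sum_{z'}\bar P_\nu(z,z')U_\nu(z',\alpha)$. A \emph{$\nu$-probe} of $\alpha$ is a draw from $D_\nu(\alpha,\cdot)$ followed by a step of $\bar P_\nu$. By \eqref{eq:rev} and reversibility, it equals $z$ with probability $\nu(z)\bar U_\nu(z,\alpha)/s_\nu(\alpha)$. Define
\[
Y_\nu(\beta,\alpha)=\sum_zD_\nu(\beta,z)\,\bar U_\nu(z,\alpha),\qquad
Z_\nu=\E\left[\frac{\mathbf 1[z\in K]}{\max\{\bar U_\nu(z,\alpha),\theta_0\}}\right],
\]
where $z$ is a $\nu$-probe of $\alpha$ and a failed probe contributes zero. Define $Y_\nu(\alpha,\beta)$ by exchanging the anchors. Both values of $Y_\nu$ are biases of coins that we can flip.

\begin{lemma}\label{lem:eval}
For every $\nu$,
\begin{equation}\label{eq:eval}
\frac{\lambda_0(\beta)\,Y_\nu(\alpha,\beta)}{Y_\nu(\beta,\alpha)\,Z_\nu}\ \ge\ \nu(x\mid h),
\end{equation}
and equality holds if $\nu=\mu$.
\end{lemma}
\begin{proof}
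By \eqref{eq:rev} and reversibility of $\bar P_\nu$,
\begin{equation}\label{eq:Y}
s_\nu(\beta)Y_\nu(\beta,\alpha)=\sum_z\nu(z)U_\nu(z,\beta)\bar U_\nu(z,\alpha)=s_\nu(\alpha)Y_\nu(\alpha,\beta).
\end{equation}
Since $\lambda_0(\beta)s_\nu(\beta)=\nu(x)$, the left side of \eqref{eq:eval} equals $\nu(x)/(s_\nu(\alpha)Z_\nu)$. From the law of a probe,
\[
s_\nu(\alpha)Z_\nu=\sum_{z\in K}\nu(z)\min\{1,\bar U_\nu(z,\alpha)/\theta_0\}\le\nu(K).
\]
For $\nu=\mu$, every $z\in K$ satisfies $\bar U(z,\alpha)\ge F(z,\alpha)\ge\theta_0$, so equality holds.
\end{proof}

Let $S$ be the set of $x$ with $h(x)\ne\bot$ for which $Y_\mu(\alpha,\beta)$, $Y_\mu(\beta,\alpha)$ and $Z_\mu$ are all at least $\kappa$.

\begin{lemma}\label{lem:S}
We have $\E\,\mu(\Sigma^n\setminus S)\le55\gamma$.
\end{lemma}
\begin{proof}
Draw $a\sim\rho$ and $x\sim\mu_a$. We exclude three events.
\begin{itemize}
\item Either $h(x)=\bot$ or $\mu_a(K)<1/2$. By Lemma \ref{lem:agree}, this has probability at most $52\gamma$.
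\item The anchor $\beta$ is not good for $a$. This has probability at most $2\gamma$.
\item Some triple covering $x$ has $s(\alpha)>2$. The expected number of such triples is at most $N$ times the probability that $\mathrm{Propose}(x)$ returns such an anchor. By Lemma \ref{lem:anchor}, this product is at most $\gamma$.
\end{itemize}
Outside these events, $Z_\mu=\mu(K)/s(\alpha)\ge1/(4R)\geq\kappa$. The middle sum in \eqref{eq:Y} is at least
\[
\frac1R\Big(\frac12-\gamma\Big)\frac{\theta_0}{2B}\ge2\kappa .
\]
Since $s(\alpha),s(\beta)\le2$, both values of $Y_\mu$ are at least $\kappa$.
\end{proof}

\subsection{The Algorithm}

The algorithm generates only the part of $\Xi$ that covers the points it examines. We state it with exact values of $F$ and $\bar U_\nu$. In the actual run, these are replaced by empirical frequencies of additive accuracy $\xi$. The polynomial parameters $L$ and $1/\xi$ are chosen in the proof.

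\begin{algo}[Unmixing]\label{alg:unmix}
\textbf{Input:} points $x_1,\dots,x_m$, the Coordinate Oracle of $\mu$, and optionally that of $\pi$. Repeated points are processed once. Below, $\nu$ ranges over the given distributions.
\begin{enumerate}
\item For each $j\le m$, run $\mathrm{Propose}(x_j)$ a $\mathrm{Poisson}(N)$ number of times. The anchors returned are the \emph{candidates} of $x_j$.
\item For each candidate from Step 1 and each $\nu$, draw $L$ independent $\nu$-probes. Append the distinct new points to the list. Generate their candidates as in Step 1, but draw no further probes.
\item For every candidate $\alpha$ of every listed point $x_j$, draw independent uniform $V,u\in[0,1]$ and set $\theta=V\cdot F(x_j,\alpha)$. Keep $(\alpha,\theta,u)$ if $\theta\ge\theta_0$ and $\theta>F(x_i,\alpha)$ for all $i<j$.
\item Label each listed point by the least $u$ among the kept triples covering it, or by $\bot$ if there is none.
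\item For each $j\le m$ and each $\nu$, output $\bot$ if $x_j$ has label $\bot$. Otherwise let $\alpha$ be its winning anchor and let $\beta=\beta_{x_j}$. Estimate $Y_\nu(\alpha,\beta)$ and $Y_\nu(\beta,\alpha)$ from $L$ coin flips each, and estimate $Z_\nu$ from the $\nu$-probes of the winning candidate. Output $\bot$ if an estimate is below $\kappa/2$. Otherwise output the resulting value of the left side of \eqref{eq:eval}.
\end{enumerate}
\textbf{Output:} the labels, and the values from Step 5, called $e_j$ for $\nu=\mu$ and $e_j'$ for $\nu=\pi$.
\end{algo}

\begin{proof}[Proof of Theorem \ref{thm:unmix}]
Let $b_a$ be a most likely label under $\mu_a$ other than $\bot$. Given $h$ and $a$, the probability that $h(x)=h(x')\ne\bot$ is at most $\mu_a\{h=b_a\}$. Lemmas \ref{lem:agree} and \ref{lem:S} therefore bound the left side of \eqref{eq:few} by $81\gamma\le\delta$.

\emph{The exact version samples $\Xi$.} By Lemma \ref{lem:propose}, the triples made from the candidates of $x_j$ form a Poisson process of intensity $N\Lambda(\alpha)\,d\theta\,du$ on the region $0\le\theta\le F(x_j,\alpha)$. Step 3 restricts this process to the triples with $\theta\geq\theta_0$ that cover no earlier point. So the kept triples of $x_1,\dots,x_m$ have the law of $\Xi$ on the region $\mathcal R$ of triples covering some input.

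Now condition on the candidates from Step 1, their values $V,u$, and their probes. The extended list is then fixed. Take the kept triples of the appended points, and add an independent Poisson process of the same intensity on the region covering no listed point. The result is a Poisson process on the complement of $\mathcal R$, and its law does not depend on the conditioning.

Together, the two parts form a copy of $\Xi$, and Step 4 computes its labelling $h$. The same argument shows that, given $\Xi$ and the candidates from Step 1 with their values $V,u$, the probes remain independent and keep their original laws.

\emph{The estimates are accurate.} The summands defining $Z_\nu$ lie in $[0,1/\theta_0]$. By Hoeffding's inequality, a polynomial $L$ makes all estimates in Step 5 accurate to $\gamma\kappa/20$, except with probability $\gamma$.

\emph{Approximate values suffice.} The expected length of the extended list is at most $m(1+2NL)$. The expected number of calls to $\mathrm{Propose}$ is at most $N$ times this. Abort if either count exceeds $1/\gamma$ times its bound, which has probability at most $2\gamma$. Then only polynomially many values of $F$ and $\bar U_\nu$ are needed. All can be estimated to accuracy $\xi<\theta_0/2$ in polynomial time, except with probability $\gamma$.

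A candidate of $x_j$ with $F(x_j,\alpha)<\theta_0/2$ is discarded in both versions. For any other candidate, Steps 3 and 4 compare $V\cdot F(x_j,\alpha)$ with $\theta_0$ and with the numbers $F(x_i,\alpha)$. The estimates can change a comparison only if its two exact sides are within $2\xi$. The variable $V$ is independent of the list and of all candidates, so this has probability at most $8\xi/\theta_0$. For polynomially small $\xi$, no comparison changes, except with probability $\gamma$.

Approximating $\bar U_\nu$ changes each summand of $Z_\nu$ by at most $\xi/\theta_0^2$, which we make at most $\gamma\kappa/20$.

Thus, with probability at least $1-5\gamma$, all labels are correct and all estimates in Step 5 have error at most $\gamma\kappa/10$. If the three estimates are at least $\kappa/2$, each has relative error at most $\gamma/4$. The output is then within a factor $1\pm\gamma$ of the left side of \eqref{eq:eval}. If $x_j\in S$ and $\nu=\mu$, all three estimates are at least $\kappa/2$. Lemma \ref{lem:eval} now gives items 2 and 3.
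\end{proof}

\section{Closeness-Testing and Estimation}

We use the following results about distributions on $k$ points. Their success probabilities can be raised to $0.99$ by repetition.

\begin{theorem}[\cite{CDVV14,WY16,VV11}]\label{thm:classical}
Closeness-testing at distance $\eps$ takes $O(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$ samples, and this is optimal for $\eps$ below a constant. Entropy can be estimated to error $\eps$ from $O(k/(\eps\log k)+(\log k)^2/\eps^2)$ samples. Both algorithms run in polynomial time. Estimating entropy, or the distance between two distributions, to a small constant error requires $\Omega(k/\log k)$ samples.
\end{theorem}

We may assume full support. Indeed, mixing each distribution with the uniform distribution, with weight $\tau$, turns a hereditary $(k,c)$-mixture into a hereditary $(k+1,c)$-mixture. As $\tau\to0$, the laws of all oracle answers converge to the original ones, as do entropies and distances. Our algorithms do not depend on $\tau$ and make boundedly many calls. Their guarantees, applied with $k+1$ and $\eps/2$, therefore pass to the limit.

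In each proof, $m$ is the total number of samples. We apply Theorem \ref{thm:unmix} with $\delta$ a sufficiently small inverse polynomial in $m,n,q,1/\eps$. By \eqref{eq:few} and Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:mass}
\mu\{x:\ x\notin S\text{ or }h(x)\notin\mathcal B\}\le100\delta,\qquad\text{where }\mathcal B=\{b_1,\dots,b_k\}.
\end{equation}
We fix such a pair $(h,S)$; the samples are independent of it. We also assume items 1--3 of Theorem \ref{thm:unmix}, which costs probability $\delta$.

\subsection{Closeness-Testing}

\begin{algo}[Closeness-testing]\label{alg:close}
Draw the samples needed below, and run Algorithm \ref{alg:unmix} once on all of them.
\begin{enumerate}
\item Take $\lceil20/\eps\rceil$ samples $x_j\sim\pi$. Reject if, for one of them, $e_j=\bot$, or $e_j'=\bot$, or $e_j<(1-\eps/8)e'_j$.
\item Map labels to $[100k]$ by a uniformly random function $\psi$. Run the classical closeness-tester, at distance $\eps/4$, on the values $\psi(h(x))$ of samples from $\mu$ and from $\pi$. Return its answer.
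\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{thm:close}]
Suppose $\pi=\mu$. With probability at least $1-100\delta m$, all samples lie in $S$. Then $e_j/e_j'\ge(1-\delta)/(1+\delta)$, so Step 1 does not reject. Step 2 accepts with probability $0.99$.

Suppose $\TV(\pi,\mu)\ge\eps$. Then one of the two terms in the inequality of Fact \ref{fact:chain} is at least $\eps/2$.

If it is the second term, then $\mu(x\mid h)\le(1-\eps/4)\pi(x\mid h)$ on a set of $\pi$-mass at least $\eps/4$. Step 1 sees such a point with probability at least $1-e^{-5}$. For that point, either an output is $\bot$, or
\[
e_j\le\frac{1+\delta}{1-\delta}\Big(1-\frac\eps4\Big)e_j'<\Big(1-\frac\eps8\Big)e_j' .
\]
In both cases the algorithm rejects.

Otherwise $\Delta=\TV(\pi_h,\mu_h)\ge\eps/2$. Let $\mathcal B^+=\{b\in\mathcal B:\mu_h(b)>\pi_h(b)\}$. By \eqref{eq:mass},
\[
(\mu_h-\pi_h)(\mathcal B^+)\ge\Delta-100\delta\ge3\Delta/4 .
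\]
The negative part of $\mu_h-\pi_h$ has mass $\Delta$, and each label in its support is mapped into $\psi(\mathcal B^+)$ with probability at most $1/100$. So with probability $0.96$, at most $\Delta/4$ of that mass is mapped there. The hashed distributions are then at distance at least $\Delta/2\ge\eps/4$, and Step 2 rejects with probability $0.99$.

For optimality, identify $[k]$ with a fixed set of binary strings of even parity. Every distribution on this set is a hereditary $(k,1)$-mixture of point masses. After an arbitrarily small perturbation, all $k$ masses are positive. Each line contains at most one of the strings, so the Coordinate Oracle does not depend on the masses. The lower bound of Theorem \ref{thm:classical} applies.
\end{proof}

\subsection{Entropy and Distance}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The lower bounds follow from the embedding just used.

\emph{Entropy.} We may assume $k\le q^n$. We estimate both terms of the identity in Fact \ref{fact:chain}.

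Let $p$ be $\mu_h$ conditioned on $\mathcal B$. By \eqref{eq:mass}, we have $\TV(p,\mu_h)\le100\delta$. There are at most $q^n$ labels, so $|\HH(p)-\HH(\mu_h)|=O(\delta n\log q+\delta\log(1/\delta))$. The labels of our samples can be coupled with samples of $p$, except with probability $100\delta m$. Rename the observed labels by a uniformly random injection into $[k]$. Theorem \ref{thm:classical} then estimates $\HH(p)$ to error $\eps/4$ within the stated budget.

The variable $W=\log(1/\mu(x\mid h))$ lies between $0$ and $\log(1/\mu(x))$. Hence $\Pr[W>n\log q+t]\le e^{-t}$, and $\E W^2=O((n\log q)^2)$. By Chebyshev's inequality, $O((n\log q)^2/\eps^2)$ samples estimate $\E W$ to error $\eps/4$ with probability $0.99$. Except with probability $100\delta m$ they all lie in $S$, and then $\log(1/e_j)$ is within $2\delta$ of $W(x_j)$.

\emph{Distance.} Apply Theorem \ref{thm:unmix} separately to $\mu$ and to $\pi$, on the same list, to obtain $(h,S)$ and $(h',S')$. Let $\eps'=\eps/20$. By \eqref{eq:mass}, the empirical distribution $\hat p$ of $O(k/\eps^2)$ labels is within distance $\eps'$ of $\mu_h$ with probability $0.99$. Then $\tilde\mu(x)=\hat p(h(x))\,\mu(x\mid h)$ is a distribution within distance $\eps'$ of $\mu$. Define $\tilde\pi$ in the same way.

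Put $\phi=\min\{1,\tilde\mu/\tilde\pi\}$, with $\phi=0$ where $\tilde\pi=0$. Since $\E_{\tilde\pi}\phi=1-\TV(\tilde\pi,\tilde\mu)$, the mean $\E_\pi\phi$ is within $3\eps'$ of $1-\TV(\pi,\mu)$.

Evaluate $\phi$ on $O(1/\eps^2)$ further samples of $\pi$ using the two runs of Algorithm \ref{alg:unmix}, and record $0$ whenever an output is $\bot$. Each recorded value lies between $\phi\mathbf 1_{S\cap S'}-3\delta$ and $\phi+3\delta$. Using $\tilde\pi\phi\le\tilde\mu$,
\[
\E_\pi[\phi\,(1-\mathbf 1_{S\cap S'})]\le\pi(\Sigma^n\setminus S')+\eps'+\tilde\mu(\Sigma^n\setminus S)\le200\delta+2\eps'.
\]
Apply Hoeffding's inequality to the two bounding functions. With probability $0.99$, the average recorded value is within $\eps$ of $1-\TV(\pi,\mu)$.
\end{proof}

\section{A Lower Bound Without Heredity}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n=2r$ and $M=2^{\lfloor r/4\rfloor}$. Let $G_1,G_2$ be independent bipartite multigraphs with $M$ vertices on each side, each a union of $d$ random perfect matchings. For a large constant $d$, both have spectral gap $\Omega(1)$ with probability $1-o(1)$; see \cite{HLW06}. Give every vertex an independent uniform name in $\{0,1\}^r$.

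For an edge $e$ whose endpoints are named $u$ and $v$, define a path $\varphi(e,0),\dots,\varphi(e,n)$ in $\{0,1\}^n$. It starts at $(u,0^r)$ and writes $v$ into the second half, one position at a time. It then zeroes the first half, one position at a time, ending at $(0^r,v)$. Let $\nu_i$ be the law of $\varphi(e,t)$ for a uniform edge $e$ of $G_i$ and a uniform $t$. With $\tau=2^{-2n}$, put
\[
\mu=(1-\tau)\big(\tfrac12\nu_1+\tfrac12\nu_2\big)+\tau\,\mathrm{Unif},\qquad
\pi=(1-\tau)\big(\tfrac34\nu_1+\tfrac14\nu_2\big)+\tau\,\mathrm{Unif}.
\]
The weights and point probabilities are at least $2^{-3n}$.

\emph{The components satisfy ATE.} Fix $i$ and $f$. Let $g=f\circ\varphi$, and let $\mathcal D$ be the average of $(g(e,t+1)-g(e,t))^2$ over edges $e$ and times $t<n$. By Cauchy--Schwarz, $\E_e(g(e,t)-g(e,0))^2\le n^2\mathcal D$ for every $t$. The values $g(e,0)$ and $g(e,n)$ define a function on the vertices, and the spectral gap bounds its variance by $O(n^2\mathcal D)$. Hence $\Var_{\nu_i}[f]=O(n^2\mathcal D)$.

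The fraction of steps $(e,t)$ that traverse a given line $\{y,y'\}$ is $O(\min\{\nu_i(y),\nu_i(y')\})$. That line contributes at least $\frac12\min\{\nu_i(y),\nu_i(y')\}(f(y)-f(y'))^2$ to $\cL_{\nu_i}[f]$. So $\mathcal D=O(\cL_{\nu_i}[f])$, and $\nu_i$ satisfies $O(n^2)$-ATV.

For a distribution with smallest positive mass $p_*\le1/2$, we have the standard inequalities
\[
\Var[\sqrt f]\le\Ent[f]\le O(\log(1/p_*))\,\Var[\sqrt f];
\]
see \cite[Appendix]{DS96} for the second. Apply the second to $\nu_i$, where $\log(1/p_*)=O(n)$, and the first on each line. This gives $O(n^3)$-ATE.

\emph{The supports are separated.} Every point in the support of $\nu_1$ has a half that is a name from $G_1$. Every half of a point in the support of $\nu_2$ is one of $O(Mr)$ truncations of names from $G_2$. So, except with probability $O(M^2r^22^{-r})=o(1)$, all names are distinct and no line meets both supports. On this event, $\TV(\pi,\mu)\ge1/5$.

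On the same event, both Coordinate Oracles obey one rule, up to error $O(\tau)$ per call. They choose a point of the line in proportion to its number of preimages under $\varphi$, and uniformly if there are none.

\emph{The two cases look alike.} Give the tester a graph oracle. On input a string, it reports whether the string is a name and, if so, the side of that vertex and the names of its $d$ neighbors. Every preimage of a point is found by querying the point's two halves, so four graph queries simulate a Coordinate Oracle call.

Also let a General Oracle call return the name of a uniform left vertex of $G_1$ or $G_2$, with $G_1$ chosen with probability $1/2$ or $3/4$ as appropriate. The tester can complete this to a sample with one graph query.

Suppose the tester makes $Q=o(\sqrt M)$ calls, and expose matchings and names only as they are needed. Compare its view with an ideal process in which every sampled vertex and every newly exposed neighbor is a fresh vertex with a fresh uniform name. In the ideal process, a string not yet displayed is reported not to be a name.

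The two processes can be coupled until a sample or a newly exposed neighbor is an already displayed vertex, an undisplayed name is guessed, or two names coincide. These events have total probability
\[
O(Q^2/M+QM2^{-r}+M^22^{-r})=o(1).
\]
The ideal process does not depend on the mixing weights. So the tester's views on $(\mu,\mu)$ and on $(\mu,\pi)$ are at distance $o(1)$, while both inputs satisfy their promises with probability $1-o(1)$. A correct tester therefore needs $\Omega(\sqrt M)=2^{\Omega(n)}$ calls.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:forget}}

\begin{proof}
Let $y_0,y_1,\dots$ be the stationary Glauber dynamics, and let $J_t$ be the mutual information between $y_0$ and $y_t$. Then $J_0\le n\log q$. Let $\phi_t(x)$ be the vector $\sqrt{P^t(x,\cdot)}$, and extend $\cL$ and $\Var$ to vectors by summing over entries.

By the Markov property and the inequality $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|_2^2$,
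\[
J_t-J_{t+1}=\E\,\mathrm{KL}\big(P^t(y_1,\cdot)\,\|\,P^{t+1}(y_0,\cdot)\big)\ge\E\|\phi_t(y_1)-\phi_{t+1}(y_0)\|_2^2\ge\frac1n\cL_\mu[\phi_t].
\]
The last step holds because, given $y_0$ and the updated coordinate, $y_1$ is distributed as $\mu$ on a line. By Fact \ref{fact:super} and ATV,
\[
\cL_\mu[\phi_t]\ge\frac1c\sum_a\rho_a\Var_{\mu_a}[\phi_t]=\frac1{2c}\E\|\phi_t(x)-\phi_t(x')\|_2^2 .
\]
Summing over $t<T$, the average of $\E\|\phi_t(x)-\phi_t(x')\|_2^2$ is at most $2cn^2(\log q)/T$. The lemma follows from $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$, the triangle inequality, and Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Lemma \ref{lem:anchor}}

We first show that a typical point is joined to its component by a chain of overlapping ATV distributions. We deduce that a ladder with suitable weights reaches its tip quickly. We then learn such weights, one level at a time.

\paragraph{Typical points.}
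Fix a decomposition of $\mu|_C$ for each prefix subcube $C$, using $\sum_a\rho_a\mu_a$ when $C=\Sigma^n$. Draw $x\sim\mu$, and let $C_0\supset\dots\supset C_n=\{x\}$ be its prefix subcubes. Given $x$, draw $a_0,\dots,a_n$ independently, with $a_t$ drawn from the posterior of $x$ in the decomposition of $\mu|_{C_t}$. Then $(a_0,x)$ has the law of $(a,x)$ in the lemma.

Let $\nu_t$ be the conditional law of $x$ given $(C_t,a_t)$. It is a component of $\mu|_{C_t}$, so it satisfies $c$-ATV. For $t<n$, let $\omega_t$ be the conditional law of $x$ given $(C_{t+1},a_t,a_{t+1})$. Let $r_t$ be the conditional probability, given $C_t$, of the realized value of this triple.

Call the outcome \emph{typical} if $r_t\ge1/R$ for all $t<n$. Given $C_t$, the triple takes at most $qk^2$ values. So the outcome is typical with probability at least $1-nqk^2/R\ge1-\gamma$.

The measure $r_t\omega_t$ is dominated pointwise by each of $\mu|_{C_t}$, $\nu_t$ and $\nu_{t+1}$. Also, $r_t$ is at most the weight of $\nu_t$ in $\mu|_{C_t}$, and at most $\mu(C_{t+1})/\mu(C_t)$. A typical outcome therefore has $\rho_{a_0}\ge1/R$ and, for all $t<n$,
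\begin{equation}\label{eq:typ}
\nu_t,\ \omega_t\le R\,\mu|_{C_t},\qquad\omega_t\le R\,\nu_t,\qquad\omega_t\le R\,\nu_{t+1},\qquad\mu(C_t)\le R\,\mu(C_{t+1}).
\end{equation}

\paragraph{Reaching the tip.}
Consider a ladder at $x$ for $\mu$, restricted to levels $j,\dots,n$ by rejecting moves below level $j$. Let $M_t=\lambda_t\mu(C_t)/\mu(x)$ be the $\Pi$-mass of level $t$. Let $\tau_o$ be the hitting time of the tip.

\begin{lemma}\label{lem:hit}
Suppose the outcome is typical, $M_t\ge1/2$ for all $t\ge j$, and $\sum_{t\ge j}M_t\le4nR^2$. Then
\[
\E_{y\sim\nu_j}\Pr\nolimits_{(j,y)}[\tau_o>B]\le\gamma/2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the transition matrix of the restricted ladder. Write $f_t=f(t,\cdot)$ and $\Pi_t=\Pi(t,\cdot)=M_t\,\mu|_{C_t}$. The Dirichlet form is
\[
\cE(f)=\langle f,(I-\mathcal K)f\rangle_\Pi=\frac1{3n}\sum_{t=j}^n\cL_{\Pi_t}[f_t]+\frac13\sum_{t=j}^{n-1}\sum_{y\in C_{t+1}}\Pi_t(y)(f_t(y)-f_{t+1}(y))^2 .
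\]
Suppose $f(o)=0$. Let $m_t$ and $\sigma_t$ be the mean and standard deviation of $f_t$ under $\nu_t$, so that $m_n=\sigma_n=0$. Let $d_t=\|f_t-f_{t+1}\|_{L^2(\omega_t)}$.

By \eqref{eq:typ}, both $\nu_t$ and $\omega_t$ are at most $2R\,\Pi_t$. Using ATV and Fact \ref{fact:super},
\[
\sum_t\sigma_t^2\le6cnR\,\cE(f),\qquad\sum_td_t^2\le6R\,\cE(f).
\]
The triangle inequality in $L^2(\omega_t)$ and \eqref{eq:typ} give $|m_t-m_{t+1}|\le\sqrt R\,\sigma_t+d_t+\sqrt R\,\sigma_{t+1}$. Summing over $t$ and applying Cauchy--Schwarz,
\begin{equation}\label{eq:poinc}
\E_{\nu_j}|f_j|\le\sigma_j+|m_j|\le\sum_{t=j}^{n-1}\big(2\sqrt R\,\sigma_t+d_t\big)\le\sqrt{54\,cn^2R^2\,\cE(f)} .
\end{equation}

Now take $f(t,y)=1-\E_{(t,y)}(1-1/B)^{\tau_o}$. Then $f(o)=0$ and $0\le f\le1$. Away from the tip, $(I-\mathcal K)f=\mathcal K(1-f)/B\le1/B$. Hence $\cE(f)\le4nR^2/B$. Also $\Pr_{(t,y)}[\tau_o>B]\le2f(t,y)$. By \eqref{eq:poinc}, the quantity in the lemma is at most $2\sqrt{216\,cn^3R^4/B}\le\gamma/2$.
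\end{proof}

\paragraph{Learning the weights.}
The procedure $\mathrm{Anchor}(x)$ sets $\lambda_n=1$ and does the following for $j=n-1,\dots,0$.

Tentatively set $\lambda_j=\lambda_{j+1}$, and let $M'$ be the resulting mass of level $j$. Run the ladder on levels $j,\dots,n$ from the tip. Count the visits to level $j$ that occur within $B$ steps and before the first return to the tip. By reversing paths, and since $\Pi(o)=1$, the expected count is
\[
A=\sum_{y\in C_j}\Pi(j,y)\Pr\nolimits_{(j,y)}[\tau_o\le B]\ \le\ M'.
\]
The count lies in $[0,B]$. So the average $\hat A$ of polynomially many runs satisfies $|\hat A-A|\le1/(8R)$, except with probability $\gamma/(nN)$. Finally set $\lambda_j=\lambda_{j+1}/\max\{1,\hat A\}$.

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
The procedure has finitely many possible outputs. With probability at least $1-\gamma/N$, all $n$ estimates are accurate. Assume that they are.

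For any $x$, we show by downward induction that $M_j\ge1/2$. We have $M_n=1$. At stage $j$, we have $M'\ge M_{j+1}\ge1/2$, so $\max\{1,\hat A\}\le2M'$. Hence $M_j=M'/\max\{1,\hat A\}\ge1/2$. In particular $s(\alpha)=1/M_0\le2$, which proves item 1.

Now suppose the outcome is typical. We show by downward induction that $M_j\le2R$. At stage $j$, \eqref{eq:typ} gives $M'\le RM_{j+1}\le2R^2$. The tentative ladder thus has total mass at most $2R^2+2nR\le4nR^2$. By Lemma \ref{lem:hit} and $\nu_j\le R\,\mu|_{C_j}$, we get $A\ge7M'/(8R)$. Since $M'\ge1/2$, it follows that $\hat A\ge M'/(2R)$, and so $M_j\le2R$.

The final ladder also satisfies the hypotheses of Lemma \ref{lem:hit}, with $j=0$ and $\nu_0=\mu_{a_0}$. By Markov's inequality, $\Pr_{(0,z)}[\tau_o\le B]\ge1/2$ on a set of points $z$ of $\mu_{a_0}$-mass at least $1-\gamma$. For such $z$, the random length of the run equals $\tau_o$ with probability at least $1/(2B)$, so $U(z,\alpha)\ge1/(2B)$.

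Thus $\alpha$ is good for $a_0$, except with probability at most $\gamma+\gamma/N\le2\gamma$. This proves item 2.
\end{proof}

\end{document}
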